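# From Special to Common: When Pooling Nearly Identical Opinions Meets the Hardness of Noisy Parity

Claude

*Autonomous unpublished manuscript*

## Abstract

User-specific attribute learning relies on the hope that users who mostly agree can share their labels, so that each needs to supply only a few. We show that this hope fails for polynomial-time, distribution-free learning of linear classifiers, assuming that $n$-dimensional parity with constant-rate noise cannot be solved in time $2^{O(\sqrt{n\log n})}$. In our model, all users see random images from one distribution on $\{0,1\}^d$. Each user labels them without noise by a personal halfspace, which agrees with one consensus halfspace on a $1-\delta$ fraction of images. With unlimited computation, one label per user suffices to approach error $\delta$. We prove that, for all constants $\delta,\gamma,\epsilon>0$, no polynomial-time learner reaches error $1/2-\gamma$ when each user gives at most $d^{1-\epsilon}$ labels. This holds even if each image is labeled by any constant number of users. The exponent is optimal, since $O(d)$ labels let a user learn alone. For statistical query learners we obtain an unconditional lower bound with up to $(\log d)^{2-\epsilon}$ labels per user.

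## Introduction

Visual attributes such as *formal* or *shiny* are judged differently by different people, and a system that serves one user should learn that user's version of them (Kovashka and Grauman 2013). A user labels few images, while the feature dimension $d$ is large. The standard remedy is to write each user's weights as a common part plus a personal bias, and to learn the common part from everybody (Evgeniou and Pontil 2004).

Yang et al. (2018) develop this idea into a three-component decomposition $\theta+p^{(i)}+u^{(i,j)}$ for attribute $i$ and user $j$. Their guarantee concerns real-valued responses with Gaussian noise, and gives consistency as the number of labels per user grows. Their real data, however, consist of binary or comparative labels, 60 per user and attribute. This leaves open the question that motivates the model:

> If every user has a linear opinion close to a common one, can an efficient algorithm use a large crowd to reduce the number of labels that each user must give?

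On the statistical side the answer is yes. Crammer, Kearns, and Wortman (2008) bound the error of pooling nearby sources. Jain and Orlitsky (2020) treat classification from corrupted batches, and Aliakbarpour et al. (2024) treat halfspaces with a shared representation. These results do not provide polynomial-time algorithms for high-dimensional halfspaces. Efficient multi-task methods use more structure, such as real-valued responses, well-conditioned losses or Gaussian features (Das et al. 2023; Duan and Wang 2023; Cai, Chakraborty, and Kpotufe 2026).

On the computational side, the closest results concern single labels. If most users have *exactly* the consensus opinion, the pooled labels have Massart noise, which can be handled efficiently (Diakonikolas, Gouleakis, and Tzamos 2019). Going substantially below the noise rate is hard under a lattice assumption (Diakonikolas et al. 2022). If the labels are merely close to a halfspace, even weak learning is hard under standard assumptions (Daniely 2016; Tiegel 2023).

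These lower bounds do not answer our question, because their labeler is not a halfspace. Here every labeler is a noiseless halfspace and could be learned alone by linear programming. The learner also knows which labels come from the same user, and can search a large crowd for informative coincidences within a user's batch.

This paper makes two contributions.

- We construct a crowd of noiseless, nearly identical linear users whose batches of $d^{1-\epsilon}$ labels can be simulated from samples of a noisy parity, without knowing that parity.
- We deduce that, under a subexponential hardness assumption for noisy parity, no efficient distribution-free learner gains a polynomial factor in labels per user from such a crowd. This is tight in the exponent. We also prove an unconditional version for statistical queries and polylogarithmic batches.

Several ingredients are borrowed. The approximation of parity by the sign of a polynomial of square-root degree is due to Aspnes et al. (1994). Reductions from parity problems to agnostic learning of halfspaces appear in Kalai et al. (2008) and Daniely (2016). Hiding a secret in a random coset of a linear code goes back to Ozarow and Wyner (1984). Gaps between statistical and computational sample complexity were shown for other problems by Decatur, Goldreich, and Ron (1999) and Servedio (2000). The new step is to make the errors of an exact halfspace *jointly* simulable across a nearly linear number of examples.

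## Methodology

We first fix notation, formulate the problem and construct the hard crowd. We then give the simulation algorithm and state the lower bounds. All proofs are in the Appendix.

### Notations

We write $[m]=\{1,\dots,m\}$ and let $e_k$ be the $k$th standard basis vector. The symbol $w\cdot x$ is the real inner product, and $\langle v,z\rangle$ is the inner product over $\mathbb F_2$. The norm $\|\cdot\|$ is Euclidean, and $\otimes$ is the Kronecker product. A channel is a stochastic matrix whose rows are indexed by its inputs.

### Model Formulation

A **crowd** consists of a distribution $\mathcal D$ of images $x\in\{0,1\}^d$ and a finitely supported distribution $\mu$ of users $w\in\mathbb Z^d$. User $w$ gives image $x$ the label $\operatorname{sign}(w\cdot x)$. The **margin** is the minimum of $|w\cdot x|/(\|w\|\|x\|)$ over the two supports, and we require it to be positive.

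The crowd is **$\delta$-cohesive** if some consensus vector $\theta$ satisfies
$$
\mathbb P_{x\sim\mathcal D}\big(\operatorname{sign}(w\cdot x)\ne\operatorname{sign}(\theta\cdot x)\big)\le\delta
\quad\text{for every } w\in\operatorname{supp}\mu .
$$
In other words, $w=\theta+u$, and the bias $u$ changes at most a $\delta$ fraction of the labels.

An **$(R,N)$-panel** is generated by drawing $R$ users from $\mu$ and $N$ images from $\mathcal D$, all independently. It reveals the images and all $RN$ labels, grouped by user. When $R=1$, every user receives separate images.

A **learner** receives independent panels and one fresh image from $\mathcal D$. It predicts the label given to that image by the *target*, who is the first user of the first panel. Its **error** is the probability of a wrong prediction, over all the randomness. The predictor may have any form.

The following baselines are consequences of known results.

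**Proposition 1 (Baselines).** *Fix $\gamma>0$ and $\delta<1/2$, and let $R=1$.*

1. *With $N=O(d)$, a polynomial-time learner has error at most $\gamma$ on every crowd, using only the target's labels.*
2. *With $N=1$ and $O(d)$ users, a computationally unbounded learner has error at most $\delta+\gamma$ on every $\delta$-cohesive crowd.*
3. *With $N=1$, a polynomial-time learner has error at most $\delta+\gamma$ on every crowd in which a $1-\delta$ fraction of the users have the same weight vector.*

We now construct the hard crowd. Every user approximates the same secret parity by the sign of a polynomial. The places where one fixed approximation fails could reveal the secret. Each user therefore evaluates the parity through a random key, which hides the secret on a bounded number of images. To handle many images, we divide the image space into slots with independent keys.

**Parameters.** Fix positive integers $T$ and $K$, and put $\delta_0=\mathbb P(Z>T)$ for a standard normal $Z$. For a large even integer $m$, set
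$$
h=\lceil\log_2 m\rceil,\qquad n=mh/2 .
$$
We view $z\in\mathbb F_2^{2n}$ as a word $(z_1,\dots,z_m)$ with $m$ *positions* $z_l\in\mathbb F_2^h$. The crowd depends on a public injective matrix $G\in\mathbb F_2^{2n\times n}$ and a secret $s\in\mathbb F_2^n$.

**Keys.** A key is a uniformly random pair $(v,c)\in\mathbb F_2^{2n}\times\mathbb F_2^m$ subject to
$$
G^\top v=s,\qquad c_1+\dots+c_m=0 .
$$
For a word $z$, define bits and their integer sum by
$$
B_l=\langle v_l,z_l\rangle+c_l\in\{0,1\},\qquad \sigma_{v,c}(z)=\#\{l:B_l=1\}.
$$
If $z=Ga$, then $\sigma_{v,c}(z)\equiv\langle s,a\rangle\pmod 2$.

**Labels.** Let $j_0$ be the largest even integer at most $(m-T\sqrt m)/2$. Let $j_1$ be the smallest odd integer at least $(m+T\sqrt m)/2$. Put $D=j_1-j_0$ and
$$
q(t)=\prod_{j=j_0}^{j_1-1}(2j+1-2t).
$$
The key gives $z$ the label $\operatorname{sign}q(\sigma_{v,c}(z))$.

For integer $t$ we have $|q(t)|\ge1$. The sign of $q(t)$ is $+1$ below $j_0$, is $(-1)^t$ on $[j_0,j_1]$, and is $-1$ above $j_1$. Hence
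$$
\operatorname{sign}q(t)\ne(-1)^t
\iff
(t\text{ even and }t>j_1)\ \text{ or }\ (t\text{ odd and }t<j_0).
\tag{1}
$$

**Images.** The feature vector $\phi(z)$ has one coordinate for each set of $D$ positions and each possible value of a word on those positions. The coordinate indicates whether $z$ takes that value. Put
$$
d_0=\binom mD2^{hD},\qquad M=d_0^K,\qquad d=Md_0 .
$$
An image is $x=e_k\otimes\phi(Ga)\in\{0,1\}^d$, where the *slot* $k\in[M]$ and $a\in\mathbb F_2^n$ are uniform and independent. Its *parity label* is $\chi_s(x)=(-1)^{\langle s,a\rangle}$. Since $D=\Theta(\sqrt m)$,
$$
\log d=\Theta(\sqrt m\log m)=\Theta(\sqrt{n\log n}).
\tag{2}
$$

**Users.** Draw $M$ independent keys, and label an image in slot $k$ with the $k$th key. Call the resulting user *typical* if these labels differ from $\chi_s$ on at most a $2\delta_0$ fraction of images. The **masked crowd** $\mathcal C_{G,s}$ has this user distribution, conditioned on being typical.

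**Proposition 2 (Cohesion).** *For all large $m$, every injective $G$ and every $s$:*

1. *A user is typical with probability at least $1-e^{-M\delta_0^2/2}$.*
2. *Every user is a halfspace with integer weights, and the margin is at least $d^{-1/2}d_0^{-5/2}$.*
3. *$\mathcal C_{G,s}$ is $4\delta_0$-cohesive. Moreover, on every image at least a $1-2\delta_0$ fraction of its users give the same label.*

### Simulation Method

A *noisy parity sample* with secret $s$ and rate $\tau$ is a pair $(a,\langle s,a\rangle+\xi)$. Here $a\in\mathbb F_2^n$ is uniform and $\xi$ is an independent Bernoulli$(\tau)$ bit. The noise channel is
$$
\Lambda=\begin{pmatrix}1-\tau&\tau\\ \tau&1-\tau\end{pmatrix}.
$$
Fix positive integers $R$ and $L$, and a rational $\tau\in(0,\delta_0^R/2]$.

Consider a tuple of words $\mathbf z=(z^1,\dots,z^\ell)$ with $1\le\ell\le L$. Position $l$ is *full* if $z^1_l,\dots,z^\ell_l$ are linearly independent. The tuple is *spread* if fewer than $m^{2/3}$ positions fail to be full.

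For a spread tuple and $b\in\mathbb F_2^\ell$, a **$b$-key** is a uniformly random solution $(v,c)$ of
$$
\langle v,z^i\rangle=b_i\quad(i\in[\ell]),\qquad c_1+\dots+c_m=0 .
\tag{3}
$$
Let $P_{\mathbf z}(b,y)$ be the probability that $R$ independent $b$-keys give the tuple the labels $y\in\{\pm1\}^{R\times\ell}$. This channel does not involve $s$. The simulator sees only a noisy version of $b$, so it uses
$$
Q_{\mathbf z}=(\Lambda^{\otimes\ell})^{-1}P_{\mathbf z}.
\tag{4}
$$
Lemma 3 shows that $Q_{\mathbf z}$ is a channel and can be computed efficiently.

> **Algorithm 1: Simulating a panel**
>
> **Input:** $G$ and pairs $(a^1,b_1),\dots,(a^N,b_N)\in\mathbb F_2^n\times\mathbb F_2$.
>
> 1. Draw independent uniform slots $k_i\in[M]$, and set $x^i=e_{k_i}\otimes\phi(Ga^i)$.
> 2. Group the indices $i$ by slot. For each nonempty group, let $\mathbf z$ list its words $Ga^i$ and let $b$ list its bits $b_i$.
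> 3. If the group has at most $L$ members and $\mathbf z$ is spread, draw its labels from $Q_{\mathbf z}(b,\cdot)$, independently of the other groups. Otherwise set its labels to $+1$.
>
> **Output:** the $N$ images and the $R\times N$ labels.

### Theoretical Analysis

We use the following quantitative form of the Learning Parity with Noise assumption (Blum et al. 1993).

**Assumption 1.** *For every constant $\tau\in(0,1/2)$, no randomized algorithm running in time $2^{O(\sqrt{n\log n})}$ distinguishes noisy parity samples of rate $\tau$ from uniform samples with constant advantage, for all large $n$ and every $s\in\mathbb F_2^n$.*

For comparison, the algorithm of Blum, Kalai, and Wasserman (2003) takes time $2^{O(n/\log n)}$.

**Theorem 1 (Hardness of Pooling).** *Suppose Assumption 1 holds. Fix $\delta,\gamma,\epsilon\in(0,1/2)$ and a positive integer $R$. No learner that runs in time polynomial in $d$ and uses $(R,N)$-panels with $N\le d^{1-\epsilon}$ has error at most $1/2-\gamma$ on every $\delta$-cohesive crowd.*

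*This remains true if the learner is given a circuit that samples $\mathcal D$, and only has to succeed on crowds of margin at least $d^{-1/2-\epsilon}$.*

For a restricted class of learners no assumption is needed. Following Kearns (1998), a **$C$-statistical learner** adaptively chooses at most $d^C$ functions from panels to $[-1,1]$. It receives the expectation of each with an arbitrary additive error of at most $d^{-C}$. It then sees the target's panel and the fresh image, and makes its prediction. Its computation is unlimited. This is the usual idealization of methods that update shared parameters from averages of per-user quantities.

**Theorem 2 (Unconditional Bound).** *Fix $\delta,\gamma,\epsilon\in(0,1/2)$ and positive integers $R,C$. For infinitely many $d$, every $C$-statistical learner using $(R,N)$-panels with $N\le(\log d)^{2-\epsilon}$ has error greater than $1/2-\gamma$ on some $\delta$-cohesive crowd, for some valid way of answering its queries.*

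**Remark 1.** By Proposition 1(1), the exponent in Theorem 1 cannot be improved. In a $\delta$-cohesive crowd, a single user who gives $O(d)$ labels yields an efficient predictor with error at most $2\delta+\gamma$ for everybody. Under Assumption 1, polynomially many users who give $d^{0.99}$ labels each do not yield even a constant advantage.

**Remark 2.** Yang et al. (2018) penalize the user biases so that most of them vanish. Our results give a computational reason for this choice. The conditions "99% of the users have no bias" and "every user's bias changes at most 1% of the labels" give the same bound on average disagreement. Under the first, one label per user suffices for an efficient learner, by Proposition 1(3). Under the second, Theorem 1 rules out $d^{1-\epsilon}$ labels per user. The lower bound also covers relative attributes with an arbitrary distribution of image pairs, since comparing $x$ with the zero vector gives its binary label.

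**Remark 3.** Both theorems concern worst-case image distributions, random assignment of images, and constant $R$ and $\delta$. They do not exclude efficient pooling for Gaussian features, for images chosen by the learner, or for biases with further norm or rank restrictions.

## Conclusion

We studied whether closeness of opinions is enough for efficient pooling in user-specific attribute learning. Under Assumption 1, in the distribution-free setting with random images, it is not. Noiseless linear users may all agree with a linear consensus on 99% of the images, and an efficient learner still needs nearly as many labels per user as it would without the crowd. It remains open whether choosing the images, or showing each image to an unbounded number of users, removes this barrier.

## Appendix

Throughout, $T,K,R,L,\tau$ are fixed and $m\to\infty$.

### Proof of Propositions

**Proof of Proposition 1.** For (1), the constraints $y_i(w\cdot x^i)\ge1$ on the target's examples are feasible, so linear programming finds a consistent halfspace. Halfspaces have VC dimension $O(d)$. Hence $O(d)$ examples give expected error at most $\gamma$ (Blumer et al. 1989).

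For (2) and (3), discard the first panel. The remaining labeled images are independent copies of the pair formed by the fresh image and the target's label.

In (2), the consensus has error at most $\delta$ on this distribution. The claim follows by minimizing empirical error over halfspaces and applying VC uniform convergence.

In (3), the label of each image differs from the majority halfspace with probability at most $\delta$. For such labels, under any distribution of points of bounded bit length, the algorithm of Diakonikolas, Gouleakis, and Tzamos (2019) runs in time $\operatorname{poly}(d,1/\gamma')$. With probability at least $2/3$, it returns a hypothesis with error at most $\delta+\gamma'$ against the noisy labels. Take $\gamma'=\gamma/4$, repeat, and select on a validation sample. ∎

**Proof of Proposition 2.** Fix $a$ and $v$. The random vector $c$ makes $(B_1,\dots,B_m)$ uniform among the strings of parity $\langle s,a\rangle$. Thus $\sigma_{v,c}(Ga)$ is within $1$ of a Binomial$(m-1,1/2)$ variable. By (1) and the central limit theorem, a random key differs from the parity label with probability $\delta_0+o(1)\le 3\delta_0/2$, uniformly over images.

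A user's rate of disagreement with $\chi_s$ is therefore an average of $M$ independent variables in $[0,1]$, each with mean at most $3\delta_0/2$. Hoeffding's inequality gives the first claim.

For the second claim, fix a key and expand $q(B_1+\dots+B_m)$ over the integers. Each monomial involves at most $D$ positions, and the absolute values of the coefficients sum to at most $(4m)^D$. Assign each monomial to a set of $D$ positions containing its own. As a function of $z$, the monomial is then a sum of distinct coordinates of $\phi(z)$. Hence
$$
q(\sigma_{v,c}(z))=w_{v,c}\cdot\phi(z)
$$
for an integer vector $w_{v,c}$ whose entries have absolute value at most $(4m)^D\le d_0^2$. Concatenating these vectors over the slots gives the user's $w$. We have $|w\cdot x|\ge1$, $\|w\|\le\sqrt d\,d_0^2$ and $\|x\|\le\sqrt{d_0}$, which gives the margin.

For the third claim, any two typical users disagree on at most a $4\delta_0$ fraction of images. Any typical user can therefore serve as $\theta$. On a fixed image, the fraction of typical users who differ from $\chi_s$ is at most $(3\delta_0/2)/(1-e^{-M\delta_0^2/2})\le2\delta_0$. ∎

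### Proof of the main result

We need four lemmas. For $a^1,\dots,a^\ell\in\mathbb F_2^n$, put $z^i=Ga^i$ and
$$
S=\prod_{l=1}^m\operatorname{span}(z^1_l,\dots,z^\ell_l)\subseteq\mathbb F_2^{2n}.
$$
Call $(a^1,\dots,a^\ell)$ **regular** for $G$ if $(z^1,\dots,z^\ell)$ is spread and
$$
Ga\in S\ \Longrightarrow\ a\in\operatorname{span}(a^1,\dots,a^\ell).
\tag{5}
$$
If a regular tuple exists, then $G$ is injective. Indeed, (5) places the kernel of $G$ in the span of the $a^i$, and the $z^i$ are linearly independent because some position is full.

**Lemma 1.** *Let $1\le\ell\le L$. Let $G\in\mathbb F_2^{2n\times n}$ and $a^1,\dots,a^\ell$ be uniform and independent. For large $m$, the tuple is regular with probability at least $1-3\cdot2^{-m^{2/3}}$.*

*Proof.* The $a^i$ are linearly dependent with probability at most $2^{L-n}$. Condition on linearly independent values. The $z^i$ are then independent and uniform.

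For $a$ outside the span of the $a^i$, the word $Ga$ is uniform and independent of the $z^i$. Since $|S|\le2^{Lm}$, a union bound shows that (5) fails with probability at most
$$
2^n\cdot2^{Lm-2n}=2^{Lm-n}.
$$

The positions fail to be full independently, each with probability at most $2^{L-h}\le2^L/m$. With $t=\lceil m^{2/3}\rceil$, the tuple fails to be spread with probability at most
$$
\binom mt\Big(\frac{2^L}{m}\Big)^t\le\frac{2^{Lt}}{t!}\le2^{-t}.
$$
Since $n/m\to\infty$, each of the three bounds is at most $2^{-m^{2/3}}$ for large $m$. ∎

The next lemma says that, on a regular tuple, the labels depend on the secret only through the parities of that tuple.

**Lemma 2.** *Let $(a^1,\dots,a^\ell)$ be regular for $G$, and put $b_i=\langle s,a^i\rangle$. The labels given to $(z^1,\dots,z^\ell)$ by a random key have the same law as those given by a $b$-key.*

*Proof.* In both cases $c$ has the same law and is independent of $v$. Regard $v$ as a linear functional on $\mathbb F_2^{2n}$. The bit $\langle v_l,z_l^i\rangle$ is its value at the word with $z_l^i$ in position $l$ and zeros elsewhere. That word lies in $S$, so it suffices to compare the laws of the restriction $v|_S$.

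Suppose a functional is uniform subject to a prescribed restriction to a subspace $W$. Its restriction to $S$ is then uniform among the functionals on $S$ that agree with the prescription on $S\cap W$. To see this, note that each such functional extends uniquely to $S+W$ consistently with the prescription. It then extends in the same number of ways to the whole space.

For a key, $W$ is the range of $G$. For a $b$-key, $W=\operatorname{span}(z^1,\dots,z^\ell)$. By (5), in both cases $S\cap W=\operatorname{span}(z^1,\dots,z^\ell)$, with prescribed values $b_1,\dots,b_\ell$. ∎

**Lemma 3.** *For large $m$ and every spread tuple $\mathbf z$ of length $\ell\le L$, the matrix $Q_{\mathbf z}$ is a channel. It can be computed exactly in time polynomial in $m$.*

*Proof.* Fix $b$ and a full position $l_0$. Every choice of $(v_l,c_l)_{l\ne l_0}$ has exactly $2^{h-\ell}$ completions satisfying (3). Under a $b$-key, these other pairs are therefore independent and uniform.

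Write $B_l^i=\langle v_l,z_l^i\rangle+c_l$. The vectors $(B_l^1,\dots,B_l^\ell)$ are independent for $l\ne l_0$. At a full position this vector is uniform on $\{0,1\}^\ell$. At any other position each of its coordinates is still a fair bit, because of $c_l$.

It follows that the non-full positions and $l_0$ contribute to $\sigma_{v,c}(z^i)-m/2$ a term with second moment $O(m^{2/3})=o(m)$. The remaining $m-o(m)$ positions contribute centered binomial variables that are independent over $i$. Hence
$$
\Big(\frac{2\sigma_{v,c}(z^i)-m}{\sqrt m}\Big)_{i\in[\ell]}
\ \longrightarrow\ \mathcal N(0,I_\ell)
$$
in distribution, along every sequence of spread tuples and vectors $b$.

By (3) we have $\sigma_{v,c}(z^i)\equiv b_i\pmod 2$. So (1) shows that, in the limit, the labels differ from $(-1)^{b_i}$ independently and with probability $\delta_0$ each.

Let $H$ be the channel that maps a bit $\beta$ to $R$ copies of $(-1)^\beta$ and flips each independently with probability $\delta_0$. The $R$ keys are independent, so $P_{\mathbf z}\to H^{\otimes\ell}$ uniformly over spread tuples. These matrices have bounded size, and therefore
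$$
Q_{\mathbf z}\to(\Lambda^{-1}H)^{\otimes\ell}
$$
uniformly as well. Every entry of $H$ lies in $[\delta_0^R,1]$. Every entry of $\Lambda^{-1}H$ is thus at least
$$
\frac{(1-\tau)\delta_0^R-\tau}{1-2\tau}>0 .
$$
Hence $Q_{\mathbf z}$ has positive entries for large $m$. Its rows sum to one, because those of $P_{\mathbf z}$ and $\Lambda^{-1}$ do.

To compute $P_{\mathbf z}$, count the pairs $(v,c)$ by dynamic programming over the positions. The state records the $\ell$ partial counts and the parity of the $c_l$ seen so far. There are at most $2(m+1)^L$ states, and $2^{h+1}=O(m)$ choices at each position. The final state determines both the labels and whether (3) holds. Formula (4) then gives $Q_{\mathbf z}$. ∎

We now fix the parameters. Given $\delta,\gamma,\epsilon,R$ and a positive integer $C$, choose $T$ so that $\delta_0\le\min(\delta,\gamma)/4$. Choose a rational $\tau\in(0,\delta_0^R/2]$, and put
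$$
K=\lceil3/\epsilon\rceil,\qquad L=\lceil2(C+3)/\epsilon\rceil .
$$
Then $d_0\le d^{\epsilon/3}$. By Proposition 2, every masked crowd is $\delta$-cohesive and has margin at least $d^{-1/2-\epsilon}$.

**Lemma 4.** *Let $1\le N\le d^{1-\epsilon}$ and let $m$ be large. There is a function $\zeta(G)\ge0$ with the following properties.*

1. *For uniform $G$, we have $\mathbb E\,\zeta(G)\le3d^{-C-2}$.*
2. *If $G$ is not injective, then $\zeta(G)\ge1$.*
3. *Let $G$ be injective and $s$ arbitrary. On $N$ noisy parity samples with secret $s$, the output of Algorithm 1 is within total variation distance $\zeta(G)$ of a panel from $\mathcal C_{G,s}$.*

*Proof.* Let $\zeta_0(G)$ be the probability, over the slots and the $a^i$, that some group has more than $L$ members or is not regular. Set
$$
\zeta(G)=\zeta_0(G)+Re^{-M\delta_0^2/2}.
$$
The second property holds because a non-injective $G$ has no regular tuples.

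We have $N/M\le d^{-\epsilon/2}$. The probability that some group has more than $L$ members is therefore at most
$$
M\binom N{L+1}M^{-L-1}\le N(N/M)^L\le d^{-C-2}.
$$
Now condition on a slot assignment with no such group. By Lemma 1, some group is irregular with probability at most $3N2^{-m^{2/3}}$, averaged over $G$. By (2), this quantity and $Re^{-M\delta_0^2/2}$ are both at most $d^{-C-2}$ for large $m$. This proves the first property.

For the third, first remove the conditioning on typical users. By Proposition 2, this changes the law of a panel by at most $Re^{-M\delta_0^2/2}$. The images have the same law in the real and simulated panels. Fix slots and vectors $a^i$ for which every group is regular and has at most $L$ members.

In the real panel, different groups use independent keys. By Lemma 2, a group with words $\mathbf z$ and clean parities $b^0$ has labels with law $P_{\mathbf z}(b^0,\cdot)$.

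In the simulation, different groups use independent noise. The group's noisy bits have law $\Lambda^{\otimes\ell}(b^0,\cdot)$. By Lemma 3 and (4), its labels have law
$$
(\Lambda^{\otimes\ell}Q_{\mathbf z})(b^0,\cdot)=P_{\mathbf z}(b^0,\cdot).
$$
The two conditional laws coincide, which proves the claim. ∎

**Proof of Theorem 1.** Suppose such a learner exists. Choose $C$ so that its running time and its number of panels are at most $d^C$. Take the parameters above, and consider the following test on samples in $\mathbb F_2^n\times\mathbb F_2$.

1. Draw $G$ uniformly. It determines a sampling circuit for the images, of size polynomial in $d$.
2. Produce $d^C$ panels by running Algorithm 1 on disjoint sets of samples.
3. Take one more sample $(a^*,b^*)$ and a uniform slot $k^*$. Form the fresh image $x^*=e_{k^*}\otimes\phi(Ga^*)$.
4. Run the learner for at most $d^C$ steps, with default prediction $+1$. Accept if its prediction equals $(-1)^{b^*}$.

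The test takes time $d^{O(1)}$, which is $2^{O(\sqrt{n\log n})}$ by (2). Each rational distribution can be sampled to accuracy $2^{-d}$ within this time, and this changes the probabilities below by $o(1)$.

If the samples are uniform, then $b^*$ is independent of the learner's input. The test accepts with probability $1/2$.

Now suppose the samples have secret $s$. On real panels from $\mathcal C_{G,s}$, the prediction equals the target's label with probability at least $1/2+\gamma$. The target is typical, so the prediction equals $\chi_s(x^*)$ with probability at least
$$
\frac12+\gamma-2\delta_0\ge\frac12+\frac\gamma2 .
$$
By Lemma 4, passing to simulated panels lowers this probability by at most $d^C\,\mathbb E\,\zeta(G)=o(1)$. That bound includes the event that $G$ is not injective.

The noise in $b^*$ is independent of everything else, and $\tau<1/4$. For large $m$, the test therefore accepts with probability at least
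$$
\frac12+(1-2\tau)\frac\gamma2-o(1)\ge\frac12+\frac\gamma4 .
$$

Finally, any large dimension $n'$ can be raised to some $n=mh/2=O(n')$ by appending uniform bits to each sample. This amounts to appending zeros to the secret. The test thus has constant advantage in every large dimension and for every secret, contradicting Assumption 1. ∎

**Proof of Theorem 2.** Use the same parameters and any large even $m$. By (2) we have $N=o(m)$, so $N+1\le n/2$ and $N\le d^{1-\epsilon}$. By Lemma 4, we may fix an injective $G$ with $\zeta(G)\le3d^{-C-2}$.

Write $\mathbb E_s$ for expectation over noisy parity samples with secret $s$, and $\mathbb E_{\mathrm u}$ for expectation over uniform samples. Let $F$ be any $[-1,1]$-valued function of $r\le N+1$ samples. Expanding the likelihood ratio gives
$$
\mathbb E_sF-\mathbb E_{\mathrm u}F
=\sum_{\emptyset\ne I\subseteq[r]}(1-2\tau)^{|I|}\,
\mathbb E_{\mathrm u}\Big[F\prod_{i\in I}(-1)^{b_i+\langle s,a^i\rangle}\Big].
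$$
The characters on the right are distinct for distinct pairs $(s,I)$. The Cauchy–Schwarz and Bessel inequalities give
$$
\sum_s(\mathbb E_sF-\mathbb E_{\mathrm u}F)^2\le2^r\le2^{n/2}.
$$
Consequently,
$$
|\mathbb E_sF-\mathbb E_{\mathrm u}F|\le d^{-C}/2
\tag{6}
$$
for all but a $4d^{2C}2^{-n/2}$ fraction of the secrets.

Fix the learner's random coins. For each query, let $F$ be its expected value on the output of Algorithm 1, as a function of the $N$ input samples. Answer the query with $\mathbb E_{\mathrm u}F$. This defines a sequence of queries and a final prediction rule that do not depend on $s$.

Define one further function $F^*$ of $N+1$ samples. It is the probability that the final rule predicts $(-1)^{b^*}$, when the target's panel is simulated from the first $N$ samples and the fresh image is formed from the last sample $(a^*,b^*)$.

By (2) and a union bound, (6) holds for all of these at most $d^C+1$ functions, for a $1-o(1)$ fraction of the secrets. Fix such an $s$. Each answer is within $d^{-C}/2+2\zeta(G)\le d^{-C}$ of the true expectation under $\mathcal C_{G,s}$, so it is valid.

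Since $\mathbb E_{\mathrm u}F^*=1/2$, the final rule agrees with the noisy parity with probability $1/2+o(1)$. The noise is independent and has constant rate below $1/2$, so the rule also agrees with $\chi_s$ with probability $1/2+o(1)$. By Lemma 4, the same holds on a real panel. The target is typical, so the error is at least
$$
\frac12-2\delta_0-o(1)\ge\frac12-\frac\gamma2-o(1).
$$

For every secret, let the oracle answer $\mathbb E_{\mathrm u}F$ whenever this is valid, and the true expectation otherwise. Averaging over the learner's coins and over $s$ shows that some $\mathcal C_{G,s}$ forces error at least $1/2-\gamma/2-o(1)>1/2-\gamma$. ∎
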